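\documentclass[aps,amsmath,amssymb,12pt,tightenlines,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\T{{\rm T}}
\def\bP{\bar{P}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}

\begin{document}

\title{Inferring the temperature of a binary restricted Boltzmann machine with one hidden neuron: a sharp threshold for one-pass learners with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field theory predicts that a restricted Boltzmann machine with $N$ binary synapses, one hidden neuron and inverse temperature $\beta$ becomes learnable at $\beta^{-4}N$ stored examples. We determine what is possible when the examples are read only once, by an arbitrary learner with $N^{1+\gamma+o(1)}$ bits of memory (at least $N\ln^3N$), for fixed $\beta>0$ and $0\le\gamma<1$. The temperature then becomes measurable at $\frac{1-\gamma}{2}\beta^{-4}N\ln N$ examples, to leading order. This is half of the number needed to learn the feature. Below this threshold, no learner can distinguish the data from pure noise. On both sides of it, we compute the exact exponent of the largest evidence for $\beta$ against noise that a learner can retain. For $\gamma>0$ the exponent is discontinuous: it jumps from $0$ to $\gamma$, and the error in $\beta$ drops from order one to at most $N^{-\gamma/2}$. A Hebbian rule attains these bounds. The proofs make no assumption on the learner's computation time and do not use replica symmetry.
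\end{abstract}

\maketitle

\section{Introduction}

A learning device often sees each example once and cannot store it. Its performance is then limited by its memory as well as by the number of examples. In unsupervised learning, the limitation affects even the first question one asks about a data set: whether it contains a feature at all, and how strong that feature is. It is useful to have a model in which this question can be answered exactly.

Such a model is the restricted Boltzmann machine (RBM) with $N$ binary synapses and one hidden neuron, studied by Huang and Toyoizumi~\cite{HT} and by Huang~\cite{Huang}. The replica computation of Ref.~\cite{Huang} places the onset of learning at $M=\beta^{-4}N$ examples, where $\beta$ is the inverse temperature. Rigorous results for the analogous model with Gaussian noise came later~\cite{Miolane,EJ}. Ref.~\cite{Huang} also infers $\beta$ by expectation-maximization, and it saves memory by reducing the number of messages from $2MN$ to $M+N$. However, every iteration still reads the $MN$ stored bits of data.

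Algorithms that do not store the data go back to Oja~\cite{Oja}. They find a planted direction of fixed strength from about $N\ln N$ examples~\cite{MCJ,Jain}. Logarithmic lower bounds are known for online gradient descent~\cite{BGJ} and for the number of matrix-vector queries~\cite{SER}. For arbitrary algorithms, memory lower bounds are known for adversarial streams~\cite{PX}, and there are polynomial tradeoffs between memory and sample size for tensor, sparse and non-Gaussian planted models~\cite{DH,GHPS,MS}. These results do not locate a threshold on the scale $N\ln N$ for arbitrary learners.

Here we determine how far the memory can be reduced when the data are read once. With $s=N^{1+\gamma+o(1)}$ bits, $0\le\gamma<1$ and $s\ge N\ln^3N$, the threshold for measuring the temperature is $\frac12\beta^{-4}N\ln(N^2/s)$. We obtain it from an exact formula for the exponent of the evidence that a learner can retain. The formula has a jump whenever $\gamma>0$. The same proof shows that learning the feature takes twice as many examples.

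The main difficulty is that a bound on the learner's total information about the feature gives the correct temperature threshold only at $\gamma=0$. For $\gamma>0$, one must also show that this information cannot be concentrated in a few directions. We do so by following a generating function of the overlap between two replicas along the stream. The idea of following Fourier weights through a stream is due to work on the maximum cut problem, in particular Ref.~\cite{KK}. We combine it with information percolation~\cite{AB,PW}, Talagrand's transport inequality~\cite{Tal} and a spectral gap theorem of Anari {\it et al.}~\cite{AJKPV}.

Section~\ref{model} defines the model and states the results. Section~\ref{limit} proves the bounds that hold for every learner, and Sec.~\ref{hebb} constructs a learner that attains them. Section~\ref{conc} concludes. The estimates for a single block of examples are proved in the appendices.

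\section{One-pass learning in a simple restricted Boltzmann machine}
\label{model}

\subsection{The model, the learner and the evidence}

The feature $\xi$ is uniform on $\{\pm1\}^N$. Given $\xi$, the pairs $(\sigma^a,h_a)\in\{\pm1\}^N\times\{\pm1\}$, $a=1,\dots,M$, are independent, with weights proportional to $\exp(\beta h_a\xi^\T\sigma^a/\sqrt N)$. Equivalently, $h_a$ is a uniform sign, and given $(\xi,h_a)$ the $\sigma_i^a$ are independent with means $\theta h_a\xi_i$, where $\theta=\tanh(\beta/\sqrt N)$. Only the examples $\sigma^a$ are observed.

A {\it learner with $s$ bits} has states $\omega_a=F_a(\omega_{a-1},\sigma^a)\in\{0,1\}^s$, and its output is a function of $\omega_M$. The maps $F_a$ are arbitrary. They may depend on a random seed that is independent of the data and is not counted as memory. Our bounds are uniform over deterministic learners, so we fix the seed in the proofs.

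For a given learner, let $P_\beta$ be the law of $\omega_M$ at inverse temperature $\beta$. Under $P_0$ the examples are pure noise. We define the {\it evidence} to be the relative entropy
\begin{equation}
D(P_\beta\|P_0)=\E_\beta\ln\frac{P_\beta(\omega_M)}{P_0(\omega_M)},
\end{equation}
and write $D^*$ for its maximum over learners with $s$ bits. If the state is the whole data set, the logarithm is, up to a term independent of $\beta$, the function maximized in Ref.~\cite{Huang} to infer the temperature.

\subsection{Thresholds for the temperature and for the feature}

Throughout, $\beta>0$, $x>0$ and $0\le\gamma<1$ are fixed, $N\to\infty$, and
\begin{equation}\label{regime}
M=(x+o(1))\beta^{-4}N\ln N,\qquad s=N^{1+\gamma+o(1)},\qquad s\ge N\ln^3N .
\end{equation}
We put $k=s/N$ and $x_c=(1-\gamma)/2$.

\begin{theorem}\label{thm1}
Assume Eq.~(\ref{regime}) and $x\ne x_c$. Then $D^*=N^{\phi+o(1)}$, where
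\begin{equation}\label{phi}
\phi=\begin{cases}
2x+\gamma-1, & 0<x<x_c,\\
2x+2\gamma-1, & x_c<x<2x_c,\\
1, & x\ge 2x_c.
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
Assume Eq.~(\ref{regime}).

(i) If $x<x_c$, then for every learner and every fixed $\beta'\in[0,\beta]$, the total variation distance between $P_\beta$ and $P_{\beta'}$ tends to zero. Thus no estimator of the temperature is consistent at two different points of $[0,\beta]$.

(ii) If $x>x_c$, then for every $\varepsilon>0$ there is a learner whose output satisfies $|\hat\beta-\beta|\le N^{-\phi/2+\varepsilon}$ with probability tending to one. The learner needs to know only an upper bound on $\beta$.

(iii) If $x<2x_c$, then for every learner with output $\hat\xi\in\{\pm1\}^N$, the overlap $|\hat\xi^\T\xi|/N$ tends to zero in probability. If $x>2x_c$, it tends to one for some learner.
\end{theorem}

The exponent $\phi$ tends to $0$ as $x\uparrow x_c$ and to $\gamma$ as $x\downarrow x_c$. The learner of Sec.~\ref{hebb} explains this jump. It holds a subspace of dimension about $k$, which captures a fraction $\mu\approx N^{x+\gamma-1}$ of $|\xi|^2$. While $\mu\ll\sqrt{k/N}$, it cannot locate the feature inside the subspace. It measures only the total variance there, and obtains evidence $N\mu^2/k$. Once $\mu\gg\sqrt{k/N}$, it can isolate a single direction, and the factor $1/k$ disappears. Theorem~\ref{thm1} shows that no other use of the memory removes this factor earlier.

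\section{Limits on every learner with limited memory}
\label{limit}

\subsection{A generating function for two replicas}

For $\rho\in[0,1]$, a {\it $\rho$-copy} of a spin vector is obtained by flipping each spin independently with probability $(1-\sqrt\rho)/2$. For a function $f$ on $\{\pm1\}^N$, let $T_\rho f(Y)=\E[f(\xi)|Y]$, where $Y$ is a $\rho$-copy of $\xi$. Norms $\|f\|_r$ and Fourier coefficients $\hat f(A)$ refer to the uniform measure. Define
\begin{equation}
S_f(\rho)=\|T_\rho f\|_2^2=\sum_{A}\hat f(A)^2\rho^{|A|}
=\E\Bigl[f(\xi)f(\xi')\prod_i(1+\rho\xi_i\xi_i')\Bigr],
\end{equation}
with $\xi,\xi'$ independent and uniform. For a posterior density $f$, this is a generating function of the overlap between two replicas. It is increasing in $f$ when $f\ge0$. The Bonami--Beckner inequality~\cite{OD} states that
\begin{equation}\label{hyper}
S_f(\rho)\le\|f\|_{1+\rho}^2 .
\end{equation}
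In particular, for $\Psi\ge0$,
\begin{equation}\label{bounded}
0\le f\le e^{\Psi}\quad\Longrightarrow\quad S_f(\rho)\le e^{2\rho\Psi}(\E f)^{2/(1+\rho)} .
\end{equation}

\begin{proposition}\label{prop}
Let $1<p\le2$ and $\varepsilon>0$ satisfy $\gamma+px+\varepsilon<1$, and put $\Xi=N^{\gamma+px+\varepsilon}$. The following holds for large $N$, uniformly over learners and times $a\le M$. There are a discrete random variable $\tau$ that determines $\omega_a$, an event $\cA$ with $\Pr(\cA)\ge1-N^{-10}$, a probability distribution $Q$ and functions $\Lambda_\tau$ such that
\begin{equation}\label{propeq}
\Pr(\tau,\cA\,|\,\xi)=Q(\tau)\Lambda_\tau(\xi),\qquad 0\le\Lambda_\tau\le e^{\Xi}.
\end{equation}
If $p=2$, then in addition
\begin{equation}\label{propS}
\sum_\tau Q(\tau)S_{\Lambda_\tau}(\rho)\le N^{O(1)}e^{\rho^2\Xi},\qquad 0\le\rho\le1 .
\end{equation}
\end{proposition}

\subsection{Bounds on the evidence and on the overlap}
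\label{conseq}

We first deduce the impossibility statements from Proposition~\ref{prop}. If $\xi$ has density $f$, a fresh example has density $\sum_{|A|\ {\rm even}}\hat f(A)\theta^{|A|}\prod_{i\in A}\sigma_i$. Let $d(f)$ be its relative entropy with respect to the uniform law. This is at most the logarithm of the second moment of the density. Only even sets $A$ occur, so
\begin{equation}\label{df}
d(f)\le N\ln(1+\theta^2)\le\beta^2,\qquad
d(f)\le(\theta^2/\rho)^2S_f(\rho)\quad(\theta^2\le\rho\le1).
\end{equation}

By data processing and the chain rule, example $a+1$ increases the evidence by at most the mean of $d(f)$, where $f$ is the posterior given $\omega_a$. Since $d$ is convex, we may condition instead on $\tau$ and on whether $\cA$ occurs. On $\cA$ the posterior is $f_\tau=\Lambda_\tau/\E\Lambda_\tau$, and $\Pr(\tau,\cA)=Q(\tau)\E\Lambda_\tau$. By the first bound in Eq.~(\ref{df}), exceptional events of probability $O(N^{-10})$ contribute only $O(MN^{-10})$ in total.

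Suppose that $x<x_c$. Take $p=2$ and $\rho_*=\Xi^{-1/2}$. By Eq.~(\ref{propS}),
\begin{equation}
\sum_\tau\Pr(\tau,\cA)\,S_{f_\tau}(\rho_*)^{1/2}=\sum_\tau Q(\tau)S_{\Lambda_\tau}(\rho_*)^{1/2}\le N^{O(1)} .
\end{equation}
Hence, outside probability $N^{-10}$, the density $F=T_{\rho_*}f_\tau$ has $\E F^2\le N^{O(1)}$. Jensen's inequality gives $\E F^{1+u}\le(\E F^2)^u$ for $0\le u\le1$. With $u=1/\ln N$, Eq.~(\ref{hyper}) gives
\begin{equation}
S_{f_\tau}(\rho_*/\ln N)=S_F(u)=O(1).
\end{equation}
Equation~(\ref{df}) now yields $d(f_\tau)=O(\Xi\ln^2N/N^2)$. We sum over the $M$ examples and let $\varepsilon\downarrow0$, obtaining $D^*\le N^{2x+\gamma-1+o(1)}\to0$. Decreasing $\beta$ at fixed $M$ decreases $x$, so Theorem~\ref{thm2}(i) follows from Pinsker's inequality.

Suppose next that $x<2x_c$, and take $p$ close to $1$. The transcripts with $\E\Lambda_\tau<N^{-10}$ have total probability at most $N^{-10}$ on $\cA$. For the others, $f_\tau\le N^{10}e^\Xi$, so $S_{f_\tau}(1/\Xi)=O(1)$ by Eq.~(\ref{bounded}). Therefore $d(f_\tau)=O(\Xi^2/N^2)$. Letting $p\downarrow1$ and $\varepsilon\downarrow0$ gives $D^*\le N^{2x+2\gamma-1+o(1)}$. Also, by Eq.~(\ref{propeq}) and Hoeffding's inequality, for every fixed $u>0$,
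\begin{equation}
\Pr(|\hat\xi^\T\xi|\ge uN)\le N^{-10}+2e^{\Xi-u^2N/2}\to0 .
\end{equation}
This is the first half of Theorem~\ref{thm2}(iii). Finally, $D^*\le M\beta^2$ for every $x$.

Note that the argument of the last paragraph makes the evidence vanish only for $x<\frac12-\gamma$, a range that is empty when $\gamma\ge\frac12$. To reach $x_c$ one needs the factor $\rho^2$ in Eq.~(\ref{propS}).

\subsection{Properties of a single block of examples}
\label{block}

Fix $b>\beta$, and then a small $\delta>0$. We cut the stream into blocks of $n=\lfloor\delta N\rfloor$ examples and put
\begin{equation}
\lambda=\delta b^4,\qquad L=\delta^{-2}.
\end{equation}
In this section and in the appendices, constants $C,c$ depend only on $\beta$ and $b$, and $C_\delta$ may also depend on $\delta$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

To use transport, we write each observed spin as the sign of a continuous variable. Let $\psi(g)=\max(-1,\min(1,g/w))$ and $J_{ai}=b\psi(G_{ai})/\sqrt N$. Given $(\xi,h)$, let the $n\times N$ matrix $G$ have density
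\begin{equation}\label{lik}
\prod_{a,i}(1+h_a\xi_i\tanh J_{ai})=\frac{e^{h^\T J\xi}}{\prod_{a,i}\cosh J_{ai}}
\end{equation}
with respect to the standard Gaussian measure. Because $b>\beta$, we can choose the width $w$ so that ${\rm sign}\,G_{ai}$ has mean exactly $\theta h_a\xi_i$. This width converges to a positive constant as $N\to\infty$. The signs of $G$ then form a block of RBM examples, and $J$ is a $C/\sqrt N$-Lipschitz function of $G$. The posterior given one block is
\begin{equation}
\nu_G(\xi,h)\propto e^{h^\T J\xi}.
\end{equation}
We write $\nu_G(\xi)$ and $\nu_G(h)$ for its marginals.

Put $c_0=N\E J_{11}^2\le b^2$. Let $\cG$ be the set of blocks such that
\begin{equation}\label{good}
\|JJ^\T-c_0I\|\le C_0\sqrt\delta,\qquad \|J_B\|^2\le C_0\sqrt\delta\ \text{ for every $n\times n$ submatrix $J_B$}.
\end{equation}
For a suitable $C_0=C_0(\beta,b)$ we have $\Pr(\cG^c)\le Ce^{-n}$ (Appendix~\ref{appB}). On $\cG$ we have $\|J\|\le2b$.

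Let $\bP$ be the law of $(\xi,h,G)$ conditioned on $\cG$, and $\bar\E$ its expectation. We also write $\bP$ for the law of $G$ alone. The set $\cG$ is invariant under sign changes of rows and columns. Hence $\xi$ is still uniform under $\bP$, and the posterior is still $\nu_G$.

The first lemma holds without any limit on memory. On Fourier levels $|A|\ll\rho^2N$, it says that a full block raises the quality $\rho$ of a copy of $\xi$ by a factor of at most about $1/(1-\lambda)$.

\begin{lemma}\label{perc}
Let $Y$ be a $\rho$-copy of $\xi$ and $\tilde h$ a $\rho'$-copy of $h$. Put $\bar\rho=(\rho+\delta b^2\rho')/(1-\lambda)$. For every $f$,
\begin{equation}
\bar\E\bigl(\bar\E[f(\xi)|G,Y,\tilde h]\bigr)^2\le2\sum_A\hat f(A)^2\Bigl(\bar\rho+\sqrt{2\lambda|A|/N}\Bigr)^{|A|}.
\end{equation}
\end{lemma}

Memory enters through the next lemma: a block conditioned on $s$ bits is close to an unconditioned block. For two blocks $G,G'$ we write $\Delta=J-J'$.

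\begin{lemma}\label{couple}
Let $v=v(G)$ take at most $2^s$ values, with probabilities $\bar p_v$ under $\bP$. There are measures $\Gamma_v$ on $\cG\times\cG$ with the following properties. The first marginal of $\Gamma_v$ is at most $\bP(\cdot|v)$, and the second is at most $2\bP$. The total mass of $\sum_v\bar p_v\Gamma_v$ is at least $1-2\cdot4^{-s}$. Finally, $\|\Delta\|_F^2\le Ck$ holds $\Gamma_v$-almost everywhere.
\end{lemma}

The last two lemmas say that close blocks have close posteriors.

\begin{lemma}\label{close}
Let $G,G'\in\cG$ and $\|\Delta\|_F^2\le Ck$. Let $h\sim\nu_G$, and let $\tilde h$ be a $\rho'$-copy of $h$ for any $\rho'\in[0,1]$. Then
\begin{equation}
\E\Bigl(\frac{\nu_G(h)}{\nu_{G'}(h)}\Bigr)^{\delta^{-1/4}}\le e^{C_\delta k},\qquad
\E e^{c|\Delta^\T\tilde h|^2}\le e^{Ck}.
\end{equation}
\end{lemma}

\begin{lemma}\label{source}
Put $g_v(\xi)=2^N\int\nu_G(\xi)\,\Gamma_v(dG,dG')$. There is $\rho_0=\rho_0(\beta,b,\delta)\in(0,1/12]$ such that, for every $v$ and every $\rho\le\rho_0$,
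\begin{equation}
\|T_\rho g_v\|_L\le C_\delta e^{C_\delta\rho^2k}.
\end{equation}
\end{lemma}

Lemma~\ref{perc} is proved in Appendix~\ref{appA}, Lemma~\ref{close} in Appendix~\ref{appB}, and Lemmas~\ref{couple} and~\ref{source} in Appendix~\ref{appC}.

\subsection{Recursion over the blocks}
\label{recursion}

We now prove Proposition~\ref{prop}. If the time $a$ falls inside a block, we complete that block with dummy examples which the learner ignores. Let $\tau_t$ be the list of states after blocks $1,\dots,t$. Let $Q$ be its law when the blocks are drawn independently from $\bP$. Set
\begin{equation}
\zeta=\frac{L+1}{L-1}\,\frac{1+\delta^2}{1-\lambda},\qquad \Xi_0=k\ln N,\qquad \Xi_{t+1}=(1+\delta^2)\zeta^p\,\Xi_t .
\end{equation}
We have $\ln\zeta=\delta b^4+O(\delta^2)$. Taking $b$ close to $\beta$ and then $\delta$ small therefore ensures that $\Xi_t\le\Xi$ for all $t\le\lceil M/n\rceil$.

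Put $\kappa=\frac12(\rho_0/2)^{p-1}$ and $\Psi_t=\kappa\Xi_t$. Let $\Omega_t=1$ if $p=2$, and $\Omega_t=1+\Xi_t^2/N$ if $p<2$. Let $B_0=0$ and $B_{t+1}=B_t+C_1\Omega_t$, where $C_1$ is a large constant depending on $\beta$, $b$ and $\delta$. The sequence $\Xi_t$ grows geometrically and stays below $\Xi=o(N)$. Hence, uniformly in $t$,
\begin{equation}\label{small}
k+B_{t+1}=o(\Xi_t).
\end{equation}

We construct decreasing events $\cA_t$, on which we say that the run {\it survives}. Write $\Pr(\tau_t=\tau,\cA_t|\xi)=Q(\tau)\Lambda_\tau(\xi)$ and $\cS_t(\rho)=\sum_\tau Q(\tau)S_{\Lambda_\tau}(\rho)$. We prove by induction that
\begin{equation}\label{ind}
\Lambda_\tau\le e^{\Psi_t},\qquad \cS_t(\rho)\le\exp(\rho^p\Xi_t+B_t)\quad(0\le\rho\le1),
\end{equation}
and that each block stops the run with probability at most $N^{-11}$. This implies the proposition, because there are $O(\ln N)$ blocks and $B_t=O(\ln N)$ when $p=2$.

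At $t=0$ we have $\Lambda\equiv1$. Assume Eq.~(\ref{ind}) at time $t$. Note that $\cS_t(0)=\sum_\tau Q(\tau)(\E\Lambda_\tau)^2$. Equation~(\ref{bounded}) and Jensen's inequality then give
\begin{equation}\label{linear}
\cS_t(\rho)\le\exp(2\rho\Psi_t+B_t).
\end{equation}
This uses only the bound on $\Lambda_\tau$ and the bound on $\cS_t(0)$.

\paragraph{Effect of a fully observed block.}
In the notation of Lemma~\ref{perc}, let
\begin{equation}
\cR(\rho,\rho')=\sum_\tau Q(\tau)\,\bar\E\bigl(\bar\E[\Lambda_\tau(\xi)|G,Y,\tilde h]\bigr)^2 ,
\end{equation}
and suppose that $\bar\rho\le1/6$. Write $\cS_t(\rho)=\sum_{d=0}^NW_d\rho^d$, where $W_d\ge0$. The lemma gives $\cR\le2\sum_dW_dr_d^d$, with $r_d=\bar\rho+\sqrt{2\lambda d/N}$.

For $d\le\delta^4\bar\rho^2N$ we have $r_d\le(1+\delta^2)\bar\rho$. For larger $d$ we have $r_d\le C_\delta\sqrt{d/N}$. Also $er_d\le1$, since $\delta$ is small. For these larger $d$, Eq.~(\ref{ind}) gives
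\begin{equation}
W_dr_d^d\le e^{-d}\cS_t(er_d)\le\exp\bigl(-d+C_\delta(d/N)^{p/2}\Xi_t+B_t\bigr).
\end{equation}
If $p=2$, the middle term in the exponent is at most $d/2$, because $\Xi_t=o(N)$. If $p<2$, it is at most $C_\delta\sqrt{d/N}\,\Xi_t\le d/2+C_\delta^2\Xi_t^2/N$. Summing over $d$, we obtain
\begin{equation}\label{R}
\cR(\rho,\rho')\le2\cS_t\bigl((1+\delta^2)\bar\rho\bigr)+e^{B_t+C_\delta\Omega_t}.
\end{equation}

\paragraph{Stopping rule.}
Given $\tau_t=\tau$, the next state $v$ is a function of the next block $G$. We apply Lemma~\ref{couple} to this function, and omit the dependence of $\bar p_v$, $\Gamma_v$ and $g_v$ on $\tau$.

We stop the run if $G\notin\cG$. Otherwise we draw a companion $G'$ from the sub-probability kernel $\Gamma_v(dG,dG')/\bP(dG|v)$, and stop with the remaining probability. Since $2^N\nu_G(\xi)\le2^N$, these two rules stop the run with probability at most $Ce^{-n}+2^{N+1}4^{-s}$. Finally, we stop if
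\begin{equation}\label{stop}
\cE:=\ln\frac{\nu_G(\xi,h)}{\nu_{G'}(\xi,h)}>\lambda\Psi_t-\ln2 .
\end{equation}

Given $\xi$, the new block is independent of the past. Therefore
\begin{equation}
\Lambda_{\tau v}(\xi)\le\Lambda_\tau(\xi)\,2^N\int\sum_h\nu_G(\xi,h)\,{\bf 1}\{\cE\le\lambda\Psi_t-\ln2\}\,\Gamma_v(dG,dG').
\end{equation}
Dropping the indicator gives $\Lambda_{\tau v}\le\Lambda_\tau g_v$. Alternatively, we can use the indicator to replace $\nu_G$ by $\frac12e^{\lambda\Psi_t}\nu_{G'}$. Since the second marginal of $\Gamma_v$ is at most $2\bP$, this gives
\begin{equation}
\Lambda_{\tau v}\le e^{\lambda\Psi_t}\Lambda_\tau\le e^{(1+\lambda)\Psi_t}\le e^{\Psi_{t+1}} .
\end{equation}
This is the first half of Eq.~(\ref{ind}) at time $t+1$.

\paragraph{The last rule rarely stops the run.}
Since $(\ln\cosh)''\le1$, we have $\cE\le\cE_1+\cE_2+\frac12|\Delta^\T h|^2$, where
\begin{equation}
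\cE_1=\ln\frac{\nu_G(h)}{\nu_{G'}(h)},\qquad \cE_2=h^\T\Delta\bigl(\xi-\tanh(J^\T h)\bigr).
\end{equation}
Let $\mathbb{Q}$ be the sub-probability measure $Q(\tau)\bar p_v\Gamma_v(dG,dG')\nu_G(\xi,h)$. The law of the runs that reach the test~(\ref{stop}) is at most $\Lambda_\tau(\xi)\,\mathbb{Q}$. Among these runs, an event $O$ thus has probability at most $e^{\Psi_t}\mathbb{Q}(O)$. If $O$ depends only on $\tau$, $G$, $G'$ and a $\rho'$-copy $\tilde h$ of $h$, the Cauchy--Schwarz inequality also bounds its probability by
\begin{equation}\label{CS}
\sqrt{\cR(0,\rho')\,\mathbb{Q}(O)} .
\end{equation}

First take $\rho'=1$. Equations~(\ref{small}), (\ref{linear}) and~(\ref{R}) give $\ln\cR(0,1)\le4\delta b^2\Psi_t+o(\Xi_t)$. By Eq.~(\ref{CS}) and the first bound of Lemma~\ref{close},
\begin{equation}
\cE_1\le4b^2\delta^{5/4}\Psi_t+o(\Xi_t)
\end{equation}
outside probability $e^{-k}$. For small $\delta$, the first term is at most $\lambda\Psi_t/2$.

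Next take $\rho'=\rho_1$, a small constant chosen below. Equations~(\ref{small}), (\ref{ind}) and~(\ref{R}) give $\ln\cR(0,\rho_1)\le\rho_1^p\Xi_t+o(\Xi_t)$. By Eq.~(\ref{CS}) and the second bound of Lemma~\ref{close}, $|\Delta^\T\tilde h|^2\le C\rho_1^p\Xi_t+o(\Xi_t)$ outside probability $e^{-k}$. Conditionally on all variables other than $\tilde h$, Markov's inequality gives $|\Delta^\T(\tilde h-\sqrt{\rho_1}h)|^2\le2\|\Delta\|_F^2$ with probability at least $1/2$. Hence
\begin{equation}
|\Delta^\T h|^2\le C\rho_1^{p-1}\Xi_t+o(\Xi_t)
\end{equation}
outside probability $2e^{-k}$.

Finally, under $\nu_G$ and given $h$, the $\xi_i$ are independent with means $\tanh(J^\T h)_i$. Hoeffding's inequality and $\Lambda_\tau\le e^{\Psi_t}$ give $\cE_2\le|\Delta^\T h|\sqrt{2(\Psi_t+k)}$ outside probability $e^{-k}$.

Because $p>1$, we can choose $\rho_1$ so small, depending on $p$, $\kappa$ and $\lambda$, that these bounds give $\cE_2+\frac12|\Delta^\T h|^2\le\lambda\Psi_t/4$ for large $N$. Thus Eq.~(\ref{stop}) stops the run with probability at most $4e^{-k}$. Since $k\ge\ln^3N$, the total stopping probability in the block is below $N^{-11}$.

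\paragraph{Propagation of the generating function.}
Fix $\rho\le\rho_0$, and let $Y$ be a $\rho$-copy of $\xi$. Let $\ell_G(Y)=\E[2^N\nu_G(\xi)|Y]$, which is the density of $Y$ given $G$. Let $\langle\Lambda_\tau\rangle=\bar\E[\Lambda_\tau(\xi)|G,Y]$. By the Cauchy--Schwarz inequality,
\begin{equation}
\bigl(T_\rho(\Lambda_\tau g_v)\bigr)^2=\Bigl(\int\ell_G\langle\Lambda_\tau\rangle\,d\Gamma_v\Bigr)^2\le(T_\rho g_v)\,R_{\tau v},
\qquad R_{\tau v}=\int\ell_G\langle\Lambda_\tau\rangle^2\,d\Gamma_v .
\end{equation}
We apply Eq.~(\ref{hyper}) to $T_\rho(\Lambda_\tau g_v)$ with parameter $(L-1)/(L+1)$, and then H\"older's inequality:
\begin{equation}\label{key}
S_{\Lambda_\tau g_v}\Bigl(\frac{L-1}{L+1}\rho\Bigr)\le\|T_\rho(\Lambda_\tau g_v)\|_{2L/(L+1)}^2\le\|T_\rho g_v\|_L\,\|R_{\tau v}\|_1 .
\end{equation}
The first factor on the right is bounded by Lemma~\ref{source}, uniformly in $\tau$ and $v$. The second satisfies $\sum_{\tau,v}Q(\tau)\bar p_v\|R_{\tau v}\|_1\le\cR(\rho,0)$. We now use $\Lambda_{\tau v}\le\Lambda_\tau g_v$ and Eqs.~(\ref{ind}) and~(\ref{R}), and rescale $\rho$. For $\rho\le\rho_0/2$ this gives
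\begin{equation}
\ln\cS_{t+1}(\rho)\le(\zeta\rho)^p\Xi_t+C_\delta\rho^2k+B_t+C_\delta\Omega_t\le\rho^p\Xi_{t+1}+B_{t+1}.
\end{equation}
The last step uses $p\le2$, $k=o(\Xi_t)$ and $C_1\ge C_\delta$.

In particular $\cS_{t+1}(0)\le e^{B_{t+1}}$, so Eq.~(\ref{linear}) holds at time $t+1$. For $\rho\ge\rho_0/2$, the choice of $\kappa$ gives $2\rho\Psi_{t+1}\le\rho^p\Xi_{t+1}$. This completes the induction and proves Proposition~\ref{prop}.

\section{A Hebbian learner that attains the bounds}
\label{hebb}

\subsection{Growth of the overlap in a subspace}

We use a block form of Oja's rule~\cite{Oja,MCJ} with many vectors. In this section, constants may depend on all fixed parameters. Let $u=\xi/\sqrt N$. For a batch of $j$ examples, put $A=\frac1N\sum_a(\sigma^a\sigma^{a\T}-I)$. The examples are subgaussian vectors with $|\sigma^a|^2=N$. Thus, for fixed unit vectors $v,v'$,
\begin{subequations}\label{mom}
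\begin{align}
\E A&=\frac jN\theta^2(Nuu^\T-I),\qquad \Var(v'^\T Av)\le\frac{Cj}{N^2},\\
\E|(A-\E A)v|^2&\le\frac jN\bigl(1+\beta^2(u^\T v)^2\bigr).
\end{align}
\end{subequations}

Let $k_0=\lfloor k/\ln^{5/2}N\rfloor$, so that $k_0\to\infty$ and $k_0=N^{\gamma+o(1)}$. Fix a finite grid of positive rational learning rates $\eta$. For each $\eta$, start from the $N\times k_0$ matrix $V$ whose columns are the first $k_0$ coordinate vectors. For each block of $\lfloor\delta N\rfloor$ examples, replace $V$ by $(I+\eta A)V$. The product $AV$ is accumulated one example at a time.

We reserve the last $o(M)$ examples for three batches $A_1,A_2,A_3$ of size $N$ and one batch $A_4$ of size $\lceil N\sqrt{\ln N}\rceil$. The final state consists of the matrices $V$ and $A_1V,\dots,A_4V$. There are $O(\ln N)$ blocks, so exact rational arithmetic takes $O(Nk_0\ln^2N)\le s$ bits.

Let $\Pi$ be the projector onto the span of the columns of all the final matrices $V$, and let $\mu=|\Pi u|^2$. Fix $0<\varepsilon<x$. We claim that, if $\delta$ is small and the grid is fine enough, then with probability tending to one
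\begin{equation}\label{mu}
\mu\ge\mu_*:=\frac{\min(1,N^{x+\gamma-1-\varepsilon})}{\ln\ln N}.
\end{equation}

To prove this, take the rate $\eta$ nearest to $\beta^2$. The initial span contains the normalized restriction $v_0$ of $\xi$ to its first $k_0$ coordinates, and $(u^\T v_0)^2=\mu_0:=k_0/N$. By linearity, its image $v_t$ lies in the span after $t$ blocks. Put $z_t=u^\T v_t$ and $y_t=\E|v_t|^2$. Equation~(\ref{mom}) gives
\begin{equation}
\E[z_{t+1}|v_t]=\ell z_t,\qquad \Var(z_{t+1}|v_t)\le\frac{C|v_t|^2}{N},\qquad y_{t+1}\le\varrho y_t+C\E z_t^2,
\end{equation}
where $\ell=1+\delta\eta\beta^2+o(1)$ and $\varrho=1+\delta\eta^2<\ell^2$. By induction on $t=O(\ln N)$,
\begin{equation}
y_t\le\varrho^t+C\ell^{2t}\mu_0,\qquad \Var z_t\le\frac CN\ell^{2t}(1+t\mu_0)=o(\ell^{2t}\mu_0).
\end{equation}
Now $\mu\ge z_t^2/|v_t|^2$ at the final time, and $\ln(\ell^2/\varrho)=\delta[\beta^4-(\eta-\beta^2)^2]+O(\delta^2)+o(1)$. The inequalities of Chebyshev and Markov give Eq.~(\ref{mu}). The choices of $\delta$ and of the grid require only $M$, $\varepsilon$ and an upper bound on $\beta$.

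\subsection{Reading out the evidence, the temperature and the feature}

Suppose that $x<x_c$. Condition on matrices $V$ for which Eq.~(\ref{mu}) holds with conditional probability at least $1/2$; these have probability tending to one. Let $\bar\mu=\E[\mu|V]\ge\mu_*/2$, and consider $Z={\rm tr}(\Pi A_1)$. Under noise, $Z$ has mean zero. Under the RBM, given $\xi$, its mean is $\theta^2(N\mu-{\rm tr}\,\Pi)$. In both cases its variance given $\xi$ is $O(k_0/N)$, by the Efron--Stein inequality applied to $\sigma^\T\Pi\sigma$ given the hidden neuron.

Since $\mu$ is random, we truncate $Z$. Let $Z'$ be $Z$ clipped to $[-R,R]$, where $R=N^{\varepsilon}\sqrt{k_0/N}$. By the Hanson--Wright inequality~\cite{Ver}, given $\xi$, the probability that $Z$ deviates from its mean by more than $R/2$ is smaller than any power of $N$. Therefore $\E_0Z'$ is negligible. Under the RBM, $\E[Z'|\xi]\ge-O(k_0/N)$ for every $\xi$, and $\E[Z'|\xi]\ge c\mu_*$ whenever $\mu\ge\mu_*$; here we use $k_0/N\ll\mu_*\ll R$. The two conditional laws of $Z'$ thus have total variation distance at least $c\mu_*/R$. Pinsker's inequality and the chain rule give
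\begin{equation}
D^*\ge cN^{1-2\varepsilon}\mu_*^2/k_0 .
\end{equation}
Letting $\varepsilon\downarrow0$ yields the first line of Eq.~(\ref{phi}).

Suppose now that $x>x_c$. For small $\varepsilon$ we then have $\mu_*\gg\sqrt{k_0/N}$. The standard bound for sample covariances of subgaussian vectors~\cite{Ver} gives $\|\Pi(A_1-\E A_1)\Pi\|\le C\sqrt{k_0/N}$ with probability tending to one. The top unit eigenvector $w$ of $\Pi A_1\Pi$ then satisfies $\mu_w:=(u^\T w)^2\ge\mu_*/2$.

The vectors $A_2w$ and $A_3w$ are independent given $(\xi,w)$. By Eq.~(\ref{mom}), each has bounded mean and covariance at most $(C/N)I$. Hence
\begin{equation}
w^\T A_2w=\beta^2\mu_w+O_{\Pr}(N^{-1/2}),\qquad w^\T A_2A_3w=\beta^4\mu_w+O_{\Pr}(N^{-1/2}).
\end{equation}
Let $\hat\beta^2$ be the absolute value of the second quantity divided by the first. Its error is $O_{\Pr}(N^{-1/2}/\mu_*)$, which proves Theorem~\ref{thm2}(ii).

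The event $w^\T A_2w>\beta^2\mu_*/4$ has probability tending to one under the RBM. Under noise, Bernstein's inequality bounds its probability by $e^{-cN\mu_*^2}$. Hence $D^*\ge cN\mu_*^2$. Letting $\varepsilon\downarrow0$ yields the last two lines of Eq.~(\ref{phi}). Together with Sec.~\ref{conseq}, this proves Theorem~\ref{thm1}.

Finally, if $x>2x_c$, we may take $\mu_*=1/\ln\ln N$. By Eq.~(\ref{mom}), the mean of $(A_4w)_i$ has the sign of $\xi_i\,u^\T w$. Its squared mean is at least $c\mu_*\sqrt{\ln N}$ times its variance. So $\hat\xi={\rm sign}(A_4w)$ has overlap tending to one in absolute value. This completes the proof of Theorem~\ref{thm2}.

\section{Conclusion}
\label{conc}

We have studied one-pass learners with $N^{1+\gamma+o(1)}$ bits, $0\le\gamma<1$, for the RBM with one hidden neuron at fixed temperature. The critical data density $\beta^{-4}$ of Ref.~\cite{Huang} is multiplied by $\frac{1-\gamma}2\ln N$ for the temperature, and by $(1-\gamma)\ln N$ for the feature. Between these thresholds, a learner can measure the strength of the feature with polynomially small error, although every estimate of the feature has vanishing overlap. For $\gamma>0$, the exponent of the evidence jumps at the first threshold. This jump is caused by the memory constraint, and we make no claim relating it to the entropy crisis discussed in Ref.~\cite{Huang}.

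Three questions remain open here. We have not treated several passes over the data, or the critical point $x=x_c$. Also, while the exponent of the evidence is exact, we have not shown that the error exponent in Theorem~\ref{thm2}(ii) is optimal.

\appendix

\section{Comparison of a block with percolation}
\label{appA}

We prove Lemma~\ref{perc}, following the information-percolation method~\cite{AB,PW}. Since $\Pr(\cG)\ge1/2$, we may remove the conditioning on $\cG$ at the cost of the factor $2$. Write $\langle\cdot\rangle$ for the conditional expectation given the observations, and $\xi_A=\prod_{i\in A}\xi_i$. Flipping $\xi_i$, $Y_i$ and column $i$ of $G$ preserves the joint law. Hence $\E\langle\xi_A\rangle\langle\xi_{A'}\rangle=0$ for $A\ne A'$, and it suffices to bound $\E\langle\xi_A\rangle^2$.

By Eq.~(\ref{lik}), $G_{ai}$ can be generated from a $(b^2/N)$-copy of the bit $h_a\xi_i$. Revealing these copies only increases $\E\langle\xi_A\rangle^2$.

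Next, let $O$ be an $r$-copy of a bit $y$. For any joint law of $y$ and a variable $F$, with the flip independent of both,
\begin{equation}
\Var\,\E[F|O]=\frac{r\,\Cov(F,y)^2}{1-r(\E y)^2}\le r\,\Var\,\E[F|y].
\end{equation}
Apply this conditionally on all the other observations. It shows that $\E\langle\xi_A\rangle^2$ does not decrease if $O$ is replaced by an observation that reveals $y$ with probability $r$, and reveals nothing otherwise. We make this replacement for one observation at a time.

The result is an independent bond percolation. Each visible--hidden edge is open with probability $b^2/N$. An extra vertex, the ghost, has spin $+1$. It is joined to each visible vertex with probability $\rho$, and to each hidden vertex with probability $\rho'$. An open edge reveals the product of its two spins. Thus $\langle\xi_A\rangle=0$ unless every cluster without the ghost contains an even number of points of $A$.

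In the latter case there is an open forest whose odd-degree vertices, apart from the ghost, are exactly the points of $A$. Decompose it into paths, and cut these at the ghost. We obtain edge-disjoint open paths that join each point of $A$ either to a partner in $A$ or to the ghost.

The expected number of open paths from a given visible vertex to the ghost is at most $(\rho+\delta b^2\rho')\sum_{j\ge0}\lambda^j=\bar\rho$. The expected number between two given visible vertices, avoiding the ghost, is at most $N^{-1}\sum_{j\ge1}\lambda^j\le2\lambda/N$. Edge-disjoint paths are open independently. With $d=|A|$ and a standard Gaussian $g$, a union bound gives
\begin{equation}
\E\langle\xi_A\rangle^2\le\sum_j\binom d{2j}(2j-1)!!\Bigl(\frac{2\lambda}N\Bigr)^j\bar\rho^{\,d-2j}
=\E\Bigl(\bar\rho+\sqrt{2\lambda/N}\,g\Bigr)^d .
\end{equation}
The lemma follows from Minkowski's inequality and $\|g\|_d\le\sqrt d$.

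\section{High-temperature estimates for the hidden neurons}
\label{appB}

We first check that $\cG$ is typical. After multiplication by $h_a\xi_i$, the entries of $J$ are independent and identically distributed. They are bounded by $b/\sqrt N$, and their mean is at most $b^2/N$. The matrix of means therefore has norm at most $b^2\sqrt\delta$. For the centered matrix $J^0$, the standard subgaussian bounds~\cite{Ver} give $\|J^0J^{0\T}-c_0I\|\le C\sqrt\delta$ outside probability $2e^{-n}$. For each $n\times n$ submatrix, they give $\|J^0_B\|\le C(\sqrt n+t)/\sqrt N$ outside probability $2e^{-t^2}$. A union bound with $t^2=Cn\ln(1/\delta)$ proves Eq.~(\ref{good}).

We use Theorem~2(1) of Ref.~\cite{AJKPV}. It provides absolute constants $a_0,a_1>0$ with the following property. Let $\nu\propto e^H$ be a measure on $\{\pm1\}^n$. If the Hessian of the multilinear extension of $H$ has norm at most $\epsilon\le a_0$ at every vertex, then the Glauber dynamics of $\nu$ has spectral gap at least $1/[(1+a_1\epsilon)n]$. For small $\epsilon$ this implies
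\begin{equation}\label{poinc}
\Var_\nu F\le\E_\nu\sum_a\bigl(F(h^{(a)})-F(h)\bigr)^2,
\end{equation}
where $h^{(a)}$ is $h$ with spin $a$ flipped.

Let $G,G'\in\cG$, $0\le t\le1$ and $K=K_t=J'+t\Delta$. For $|z|^2\le n$, put
\begin{equation}
H_{t,z}(h)=\sum_i\ln\cosh y_i,\qquad y=K^\T h+z .
\end{equation}
Let $\varphi=1-\tanh^2$. For $a\ne a'$, Taylor's formula shows that entry $(a,a')$ of the multilinear Hessian is
\begin{equation}
\sum_iK_{ai}K_{a'i}\bigl[\varphi(y_i)-\varphi'(y_i)(h_aK_{ai}+h_{a'}K_{a'i})\bigr]+O(1/N).
\end{equation}
We have $\|K\|\le2b$, and the matrix with entries $K_{ai}^2$ has norm at most $b^2\sqrt\delta$. Hence the terms with $\varphi'$, together with the remainder, form a matrix of norm $O(\sqrt\delta)$.

Moreover $\sum_i\tanh^2y_i\le|y|^2\le Cn$. So the vector $\tanh^2y$ is a convex combination of indicators of sets of size at most $\lceil C\rceil n$. By Eq.~(\ref{good}), $\|K\,{\rm diag}(\tanh^2y)K^\T\|=O(\sqrt\delta)$. Removing the diagonal of a matrix at most doubles its norm. We conclude that the multilinear Hessian of $H_{t,z}$ is the off-diagonal part of $K_tK_t^\T$, up to an error of norm $O(\sqrt\delta)$.

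Now $K_tK_t^\T+t(1-t)\Delta\Delta^\T=tJJ^\T+(1-t)J'J'^\T$, which is $c_0I+O(\sqrt\delta)$. For small $\delta$, Eq.~(\ref{poinc}) therefore holds for both families of Hamiltonians
\begin{subequations}
\begin{align}
&H_{t,z}(h)+\tfrac12t(1-t)|\Delta^\T h|^2, &&0\le t\le1,\quad |z|^2\le n,\label{famA}\\
&rH_{1,0}(h)+(1-r)H_{0,0}(h), &&0\le r\le1+\delta^{-1/4}.\label{famB}
\end{align}
\end{subequations}
It continues to hold when any linear function of $h$ is added.

We next record the variance bounds that follow. Let $\nu$ be any measure satisfying Eq.~(\ref{poinc}). Put $m(h)=(\tanh(K^\T h+z),h)$ and $\tilde m=m-\E_\nu m$. Let $U(h)$ be the matrix with columns $U_a=m(h^{(a)})-m(h)$. Its visible entries are $-2h_aK_{ai}\varphi(y_i)+O(1/N)$, so $\|U\|\le C$. Applying Eq.~(\ref{poinc}) to linear functions of $m$ gives $\|\Cov\,m\|\le C$. For a symmetric matrix $B$, flipping spin $a$ changes $\tilde m^\T B\tilde m$ by $2U_a^\T B\tilde m+U_a^\T BU_a$. Hence
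\begin{equation}\label{varm}
\Var(\tilde m^\T B\tilde m)\le C\E|B\tilde m|^2+C\E\|U^\T BU\|_F^2\le C\|B\|_F^2 .
\end{equation}

Given $h$, draw independent spins $\xi_i$ with means $\tanh y_i$. Put $X=(\xi,h)$ and $\tilde X=X-\E X$. Then also
\begin{equation}\label{varX}
\|\Cov\,X\|\le C,\qquad \Var(\tilde X^\T B\tilde X)\le C\|B\|_F^2 .
\end{equation}
The first bound is the law of total covariance. For the second, the diagonal part of the form is an affine function of the spins, with coefficient vector of norm at most $2\|B\|_F$. So we may assume that $B$ has zero diagonal. The conditional mean of the form given $h$ is then $\tilde m^\T B\tilde m$, which is covered by Eq.~(\ref{varm}). Its mean conditional variance is at most $4\E|B\tilde X|^2\le C\|B\|_F^2$, by the Efron--Stein inequality.

We can now prove Lemma~\ref{close}. Let $\Phi(r)=\ln\sum_h\nu_G(h)^r\nu_{G'}(h)^{1-r}$, so that $\Phi(0)=\Phi(1)=0$. Then $\Phi''(r)$ is the variance of
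\begin{equation}
H_{1,0}(h)-H_{0,0}(h)=\int_0^1h^\T\Delta\tanh(K_t^\T h)\,dt
\end{equation}
under the measure with Hamiltonian~(\ref{famB}). This measure is even. Each integrand is a quadratic form in a vector $m(h)$ that is odd, and hence centered. By Eq.~(\ref{varm}), $\Phi''(r)\le C\|\Delta\|_F^2$. Thus $\Phi(1+\delta^{-1/4})\le C_\delta k$, which is the first bound.

By Eq.~(\ref{poinc}), every linear tilt of $\nu_G(h)$ has covariance at most $4I$. Since $\nu_G(h)$ is even, $\E e^{y^\T h}\le e^{2|y|^2}$ for all $y\in\mathbb{R}^n$. Hoeffding's lemma then gives $\E e^{y^\T\tilde h}\le e^{3|y|^2}$. Take $y=\sqrt{2c}\,\Delta g$ and average over a standard Gaussian vector $g$. Because $\|\Delta\|\le4b$, for small $c$ we obtain
\begin{equation}
\E e^{c|\Delta^\T\tilde h|^2}\le\det(I-12c\Delta^\T\Delta)^{-1/2}\le e^{12c\|\Delta\|_F^2},
\end{equation}
which is the second bound.

\section{Information created by $s$ bits about one block}
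\label{appC}

We first prove Lemma~\ref{couple}. Talagrand's inequality~\cite{Tal} states that $W_2(P,\mathcal N)^2\le2D(P\|\mathcal N)$, where $\mathcal N$ is the standard Gaussian measure and $W_2$ is the quadratic Wasserstein distance. On $\cG$ the density~(\ref{lik}) is at most $e^{2bN}$, so $\bP\le2e^{2bN}\mathcal N$. By the triangle inequality, every probability measure $P\le32^s\bP$ has a coupling with $\bP$ such that $\E\|G-G'\|_F^2\le Cs$. By Markov's inequality and the Lipschitz property of $J$, at least half of this coupling has $\|\Delta\|_F^2\le Ck$.

If $\bar p_v<8^{-s}$, put $\Gamma_v=0$. These values have total probability at most $4^{-s}$. Otherwise, couple $\bP(\cdot|v)$ with $\bP$, and keep the part on which $\|\Delta\|_F^2\le Ck$. Let $w_1\le1/2$ be the mass of $\bP(\cdot|v)$ that is left over. Couple this remainder with $w_1\bP$ in the same way, and repeat until the remaining mass is at most $4^{-s}$. At each stage the normalized remainder is at most $32^s\bP$, so the construction can continue. Let $\Gamma_v$ be the sum of the parts that were kept. Its second marginal is at most $(1+\frac12+\frac14+\cdots)\bP$. This proves the lemma.

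We turn to Lemma~\ref{source}. For small $\rho>0$, a $\rho$-copy of $\xi$ is the vector of signs of $Y=\sqrt\omega\,\xi+Z$, where $Z$ is standard Gaussian and $\omega\le2\rho$. By Jensen's inequality, it suffices to bound the $L$th moment of $\E[g_v(\xi)|Y]$.

Let $q_G$ be the density of $Y$ when $\xi\sim\nu_G$, and $q$ its density when $\xi$ is uniform. Then
\begin{equation}
\E[g_v(\xi)|Y]=\frac1{q(Y)}\int q_G(Y)\,d\Gamma_v\le2^N,\qquad \int q_{G'}(Y)\,d\Gamma_v\le2q(Y).
\end{equation}
Let $\mathcal B$ be the ball $\omega|Y|^2\le n$. If $\rho_0$ is small, its complement has probability at most $e^{-LN}$ for every $\xi$. The complement thus contributes at most $1$ to the $L$th moment. On $\mathcal B$ we apply H\"older's inequality with respect to $\Gamma_v$, and obtain
\begin{equation}\label{hold}
\|T_\rho g_v\|_L^L\le1+2^{L-1}\sup_{G,G'}e^{\Phi(L)},\qquad \Phi(r)=\ln\int_{\mathcal B}q_G^{\,r}q_{G'}^{1-r}\,dY .
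\end{equation}
The supremum is over pairs in $\cG$ with $\|\Delta\|_F^2\le Ck$. We have $\Phi(1)\le0$ and $\Phi(0)\ge-\ln2$. So the lemma follows once we show that
\begin{equation}\label{goal}
\Phi''(r)\le C\omega^2\|\Delta\|_F^2\qquad(0\le r\le L).
\end{equation}

For $|z|^2\le n$, define
\begin{equation}
F_t(z)=\ln\sum_{\xi,h}\exp\Bigl(h^\T K_t\xi+\tfrac12t(1-t)|\Delta^\T h|^2+z^\T\xi\Bigr).
\end{equation}
The hidden marginal of this Gibbs measure has the Hamiltonian~(\ref{famA}), so Eq.~(\ref{varX}) applies. In particular, $F_t$ is even and $0\preceq\nabla^2F_t\preceq CI$. The Gibbs mean $\bar X_t(z)$ is odd and $C$-Lipschitz in $z$.

The probability measure on $\mathcal B$ proportional to $q_G^{\,r}q_{G'}^{1-r}$ has log-density
\begin{equation}
-\tfrac12|Y|^2+rF_1(\sqrt\omega Y)+(1-r)F_0(\sqrt\omega Y)+{\rm const}.
\end{equation}
Write $\E_r$ and $\Var_r$ for its mean and variance. The measure is even. If $\rho_0$ is small, the Hessian of its log-density is at most $-I/2$. The Brascamp--Lieb inequality~\cite{BL} on the convex set $\mathcal B$ then gives the Poincar\'e inequality $\Var_rf\le2\E_r|\nabla f|^2$. The gradient of an even function has mean zero, so we can apply this inequality twice:
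\begin{equation}\label{twice}
\Phi''(r)=\Var_r\bigl[(F_1-F_0)(\sqrt\omega Y)\bigr]\le4\omega^2\,\E_r\bigl\|(\nabla^2F_1-\nabla^2F_0)(\sqrt\omega Y)\bigr\|_F^2 .
\end{equation}
This use of the symmetry $\xi\to-\xi$ is the origin of the factor $\rho^2$.

The $t$-derivative of the exponent in $F_t$ is a quadratic form $X^\T B_tX$, with $\|B_t\|_F\le C\|\Delta\|_F$. Writing $\tilde\xi$ for the centered visible spins, we have $\partial_t\nabla^2F_t=\Cov(X^\T B_tX,\tilde\xi\tilde\xi^\T)$. We pair this with a matrix of unit Frobenius norm, and use the Cauchy--Schwarz inequality and Eq.~(\ref{varX}). This gives
\begin{equation}
\|\partial_t\nabla^2F_t(z)\|_F^2\le C\Var(X^\T B_tX)\le C\|B_t\|_F^2+C|B_t\bar X_t(z)|^2 .
\end{equation}
Since $\bar X_t$ is odd and Lipschitz, the Poincar\'e inequality, applied to each coordinate, gives
\begin{equation}
\E_r|B_t\bar X_t(\sqrt\omega Y)|^2\le C\omega\|B_t\|_F^2 .
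\end{equation}
Integrating over $t$ and substituting in Eq.~(\ref{twice}) proves Eq.~(\ref{goal}), and hence Lemma~\ref{source}.

\end{document}
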